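# CountSketch Can Learn Its Positions Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CountSketch with random positions needs $\Omega(k^2)$ rows for rank-$k$ approximation. Liu et al. (2020) proposed to learn the positions from training data. We show that optimal size is attainable with no training data and no assumption on the input. Rows arrive one at a time, and each is irrevocably added to one bucket with a random sign. If the bucket is drawn from the half with the lowest ridge leverage scores in the current sketch, then $O(k/\epsilon)$ buckets give a $(1+\epsilon)$-approximation in expectation, for low-rank approximation and for $k$-means. For low-rank approximation this is optimal among online rules, and a variant runs in input-sparsity time, learning included. A second rule maintains a subspace embedding throughout any polynomially long stream with $O(\epsilon^{-2}d(\log^* d)^2)$ buckets. Neither bound depends on the condition number, a dependence that online row sampling cannot avoid. Finally, every deterministic online rule has an unbounded approximation ratio.

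## 1. Introduction

A CountSketch compresses an $n\times d$ matrix by adding each row, with a sign, to one of $m$ buckets. It is very cheap to apply, but random positions make it large, because two important rows must not collide. Rank-$k$ approximation needs $\Omega(k^2)$ buckets and a subspace embedding needs $\Omega(d^2)$ (Nelson and Nguyen, 2014). A dense Gaussian sketch needs only $O(k/\epsilon)$ and $O(d/\epsilon^2)$ rows.

Indyk et al. (2019) proposed to learn the values of the nonzero entries from training matrices. Liu et al. (2020) also learn the positions, with a greedy algorithm that places the rows one at a time. They prove that it beats random positions by a constant factor on two distributions with nearly orthogonal rows.

The later version by Li et al. (2023) has more general guarantees. It uses $O(\beta(k\log k+k/\epsilon))$ rows for low-rank approximation when a training matrix predicts the ridge leverage scores within a factor $\beta$. It also gives smaller subspace embeddings when few rows have large leverage and an oracle identifies them.

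These guarantees assume advance knowledge of which rows matter. We ask whether that knowledge is needed. Suppose each row must be placed for good before the next one is seen. The difficulty is that importance changes. If the rows grow geometrically, every row is important on arrival and almost none is at the end. An online sampling algorithm must keep them all. A CountSketch can reuse a bucket whose content has stopped mattering, and we show that this is enough.

**Our Results.**

- **Low-rank approximation and $k$-means.** A rule that reads only the current sketch has expected approximation ratio $1+O(k/m)$ on every matrix, for all $k$ up to a constant fraction of $m$ (Theorem 3.2). A variant runs in input-sparsity time (Theorem 3.3).
- **Subspace embeddings.** For $n\le d^{O(1)}$, a second rule uses $O(\epsilon^{-2}d(\log^*d)^2)$ buckets and is a $(1\pm\epsilon)$-embedding for every prefix of the stream (Theorem 3.4).
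- **Lower bounds.** For $k\ge2$, every online rule needs $\Omega(k/\epsilon)$ buckets for low-rank approximation. No deterministic rule has a bounded ratio, whatever its number of buckets (Theorem 3.5).

**Additional Related Work.** The closest model is online row sampling, where each row is irrevocably kept or dropped. Cohen et al. (2016) showed that for $\epsilon\gtrsim d^{-1/2}$ it requires $\Omega(\epsilon^{-2}d\log\kappa)$ rows, where $\kappa$ measures the conditioning of the stream. The bounds of Braverman et al. (2020), which cover low-rank approximation, and of Goranci et al. (2026) also grow with $\log\kappa$.

Frequent Directions (Ghashami et al., 2016) uses $O(k/\epsilon)$ rows deterministically, but it repeatedly rewrites the whole sketch. Oblivious embeddings reach $O(d/\epsilon^2)$ rows with $O(\epsilon^{-1}\log d)$ nonzeros per column (Heidary, 2026, improving Chenakkod et al., 2025). Beretta et al. (2026) study the one-sided version. Our sketches have exactly one nonzero per column.

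We use the ridge leverage scores of Cohen et al. (2017), applied to buckets instead of input rows. For Gaussian and sub-Gaussian sketches, Dereziński et al. (2020) describe the expected residual projection by a regularized inverse, and Theorem 3.1 is a counterpart. Inverse-matrix potentials come from Batson et al. (2012) and, in randomized form, Lee and Sun (2015). Lemma D.1 is in the spirit of Seginer (2000), and its correction terms resemble those in the Ihara–Bass formula used by Benaych-Georges et al. (2020). The levels in Algorithm 2 adapt the layered induction of Azar et al. (1999).

## 2. Preliminaries

**Notation.** The rows of $A$ are $a_1,\dots,a_n\in\mathbb R^d$, and $M_t=\sum_{i\le t}a_ia_i^\top$. We write $[A]_k$ for a best rank-$k$ approximation, $\dagger$ for the pseudo-inverse, and $\|\cdot\|$ for the Euclidean or operator norm. We take $\log^*d\ge1$.

**CountSketch.** Column $t$ of $S\in\mathbb R^{m\times n}$ is $\sigma_te_{p_t}$, with position $p_t\in[m]$ and sign $\sigma_t\in\{\pm1\}$. The sketch after $t$ rows is $X_t=\sum_{i\le t}\sigma_ie_{p_i}a_i^\top$. Its rows are the *contents* of the buckets. Let $x_t$ be the content of bucket $p_t$ just before step $t$. Then

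$$X_t^\top X_t=X_{t-1}^\top X_{t-1}+a_ta_t^\top+\sigma_t(x_ta_t^\top+a_tx_t^\top).\tag{2.1}$$

**Problem Definitions.** Let $\Pi$ be the orthogonal projection onto $\mathrm{row}(SA)$.

- **Low-rank approximation (LRA).** The error $\mathrm{err}_k(A,S)$ is the minimum of $\|A-Z\|_F^2$ over $Z$ of rank at most $k$ with rows in $\mathrm{row}(SA)$.
- **$k$-means.** A partition $\mathcal C$ of the rows into $k$ clusters has cost $\|(I-P_{\mathcal C})A\|_F^2$, where $P_{\mathcal C}$ projects onto the span of the cluster indicators. The optimal cost satisfies $\mathrm{OPT}\ge\|A-[A]_k\|_F^2$. As in Cohen et al. (2015) and Liu et al. (2020), we cluster the rows of $A\Pi$.
- **Subspace embedding.** The sketch is a $(1\pm\epsilon)$-embedding at time $t$ if $(1-\epsilon)M_t\preceq X_t^\top X_t\preceq(1+\epsilon)M_t$.

**Online CountSketch Paradigm.** An *online rule* chooses $(p_t,\sigma_t)$ from $a_1,\dots,a_t$ and its own coins, and never revises the choice. The input is arbitrary, but it is fixed before the coins are tossed. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ steps. A sign is *fresh* if it is uniform and independent of those steps and of $p_t$.

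**Remark 2.1.** Here $S$ depends on the matrix being sketched. The rule is run anew on each input, and we make no claim about reusing $S$ on another matrix.

## 3. High-Level Description of Our Approach

### 3.1. Learning the Positions from the Sketch

Adding a row to a bucket can destroy the information stored there. Our first rule therefore uses only buckets whose content is small or is well represented by the other buckets. We have not optimized the constants.

> **Algorithm 1: Online positions**
>
> **Input:** an even $m\ge1600$. Set $r=\lfloor m/1600\rfloor$ and $X=0$.
>
> For $t=1,\dots,n$:
> 1. Set $\mu=\|X-[X]_r\|_F^2/r$. A bucket with content $x$ has score $x^\top(X^\top X+\mu I)^\dagger x$.
> 2. Draw $p_t$ uniformly from the $m/2$ buckets of lowest score, breaking ties by index.
> 3. Draw a fresh sign $\sigma_t$ and add $\sigma_ta_t$ to bucket $p_t$.

**Theorem 3.1.** *For every $A$ and every $\lambda>0$ with $\lambda\ge\|A-[A]_r\|_F^2/r$, the CountSketch of Algorithm 1 satisfies*

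$$\mathbb E\big[(A^\top S^\top SA+\lambda I)^{-1}\big]\preceq13\,(A^\top A+\lambda I)^{-1}.$$

Random positions admit no such bound, however large $m$ is. For $A=I_2$ the two rows collide with probability $1/m$, and the left side diverges as $\lambda\to0$.

*Proof outline:* We follow a matrix that adds the sketched past, half of the exact future, and a ridge term. The algorithm does not know this matrix. However, adding the future only lowers leverage scores, so a bucket of low score is safe for every continuation of the stream. Each step then inflates the expected inverse by a factor $1+O(q_t/m)$, where $q_t$ is the leverage of $a_t$ in this hybrid matrix. The $q_t$ sum to $O(r)$ in expectation, with an exponential tail. The full proof is in Appendix B.

### 3.2. Provable Guarantees for LRA and $k$-Means

**Theorem 3.2.** *Let $k\le r$ and let $S$ be produced by Algorithm 1. Then*

$$\mathbb E\,\mathrm{err}_k(A,S)\le(1+13k/r)\,\|A-[A]_k\|_F^2.$$

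*An $\alpha$-approximate $k$-means clustering of $A\Pi$ has expected cost at most $(\alpha+13k/r)\,\mathrm{OPT}$ on $A$. Both bounds persist if arbitrary rows are appended to $S$.*

*Proof.* For every $\lambda>0$ we have $I-\Pi\preceq\lambda(A^\top S^\top SA+\lambda I)^{-1}$ and $A(A^\top A+\lambda I)^{-1}A^\top\preceq I$. Let $P$ be a fixed orthogonal projection of rank at most $k$. Apply Theorem 3.1 and let $\lambda$ decrease to $\|A-[A]_k\|_F^2/r$. This gives

$$\mathbb E\|PA(I-\Pi)\|_F^2\le\frac{13k}{r}\|A-[A]_k\|_F^2.\tag{3.1}$$

For LRA, take $P$ to project onto the top $k$ left singular vectors. Then

$$\mathrm{err}_k(A,S)\le\|A-PA\Pi\|_F^2=\|A-[A]_k\|_F^2+\|PA(I-\Pi)\|_F^2.$$

For $k$-means, let $P$ correspond to an optimal clustering of $A$, and let $\mathcal C$ be the computed clustering. By the Pythagorean theorem,

$$\|(I-P_{\mathcal C})A\|_F^2\le\alpha\|(I-P)A\Pi\|_F^2+\|A(I-\Pi)\|_F^2\le\alpha\,\mathrm{OPT}+\|PA(I-\Pi)\|_F^2.$$

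Appending rows can only decrease $I-\Pi$, so (3.1) still holds for the extended sketch. $\square$

The last statement is the sketch monotonicity property of Liu et al. It allows Algorithm 1 to be stacked with any sketch trained offline.

The scores can also be computed from a copy of the data with few columns.

**Theorem 3.3.** *A variant of Algorithm 1 makes one pass, stores $O(md+m^3)$ numbers, and takes time $O(\mathrm{nnz}(A)+md+nm^3)$. For a given $k\le r$, each bound of Theorem 3.2 holds for it with probability at least $0.9$ instead of in expectation, with $13$ replaced by an absolute constant.*

We charge $O(m^3)$ for an $m\times m$ eigendecomposition. With $m=O(k/\epsilon)$, the total time is $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(k/\epsilon)$, including the choice of positions. The proof is in Appendix C.

### 3.3. Provable Guarantees for Subspace Embeddings

An embedding must be accurate in every direction at once. The main danger is that several important rows land on contents pointing the same way. Our second rule monitors this on $O(\log^*d)$ levels. It runs in polynomial time, but unlike Algorithm 1 it stores its history.

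Let $\ell_i(t)=a_i^\top M_t^\dagger a_i$ for $i\le t$. Set $\tau_1=1$ and $\tau_{h+1}=e^{\tau_h}$. Let $H=O(\log^*d)$ be the first index with $\tau_H\ge\ln d$.

> **Algorithm 2: Online positions for subspace embeddings**
>
> **Input:** $m$ and $\gamma\ge1$. Set $\rho=8d/m$ and $u=4\gamma+19$.
>
> When $a_t$ arrives, work on the range of $M_t$, in coordinates where $M_t=I$.
> 1. For $h\le H$, let $V_t^h$ be the span of the eigenvectors of $P_t^h=\sum_{i<t}\ell_i(t)\,y_i^h(y_i^h)^\top$ with eigenvalue above $u\rho$.
> 2. For each bucket $b$, let $z_b^1$ be its content. For $h\le H$, let $z_b^{h+1}$ be the projection of $z_b^h$ onto $V_t^h$.
> 3. Call $b$ *admissible* if $\sum_{i<t:\,p_i=b}\ell_i(t)\le\rho$ and $\|z_b^h\|^2\le\frac{2^{h+2}}m\sum_{b'}\|z_{b'}^h\|^2$ for all $h\le H$.
> 4. Draw $p_t$ uniformly from the admissible buckets, and add $a_t$ to it with a fresh sign.
> 5. For $h\le H$, record $y_t^h=z_{p_t}^h-z_{p_t}^{h+1}$ in the original coordinates.

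**Theorem 3.4.** *For every $\gamma\ge1$ there is a constant $C_\gamma$ such that the following holds. Let $d\ge2$, $n\le d^\gamma$, $0<\epsilon<1$ and $m\ge C_\gamma\epsilon^{-2}d(\log^*d)^2$. There is an online rule with $m$ buckets that, for every $A$, is a $(1\pm\epsilon)$-embedding at all times $t\le n$ with probability at least $1-1/d$.*

The rule is Algorithm 2, unless $m\ge d^\gamma$, in which case each row gets its own bucket.

*Proof outline:* A martingale inequality with no logarithmic loss reduces the problem to bounding $\sum_{i\le t}\ell_i(t)x_ix_i^\top$. The algorithm splits each $x_i$ into pieces $y_i^h$. Each new piece is orthogonal to the large eigenspace of its level, so each level stays bounded. The dimensions of these eigenspaces fall at a tower rate, and nothing is left after $H$ levels. The full proof is in Appendix D.

### 3.4. Lower Bounds

**Theorem 3.5.**

*(a) Let $2\le k\le m$. For every online rule with $m$ buckets there is a matrix $A$ such that, with probability at least $1/2$,*

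$$\mathrm{err}_k(A,S)>\Big(1+\frac{k}{2000m}\Big)\|A-[A]_k\|_F^2.$$

*(b) For every deterministic online rule with $m$ buckets and every $\Gamma\ge1$, there is a matrix $A$ with $O(\Gamma m^2)$ rows such that $\mathrm{err}_2(A,S)>\Gamma\|A-[A]_2\|_F^2$.*

*Proof outline:* One extra column with rapidly growing entries hides the relevant part of each row until the next row arrives. The rule must therefore place each row without knowing what it contains. The full proof is in Appendix E.

**Conclusion.** The optimal size of an online CountSketch for rank-$k$ approximation is $\Theta(k/\epsilon)$ for $k\ge2$, and randomness is necessary to attain it. For subspace embeddings we come within a factor $(\log^*d)^2$ of the Gaussian size. We do not know whether that factor can be removed.

## References

- R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.
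- Y. Azar, A. Broder, A. Karlin and E. Upfal. Balanced allocations. *SIAM J. Comput.*, 1999.
- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
- L. Beretta, S. Bombari, M. Glasgow, R. Meyer, K. Shin and D. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.
- S. Chenakkod, M. Dereziński and X. Dong. Optimal subspace embeddings: resolving Nelson-Nguyen conjecture up to sub-polylogarithmic factors. arXiv:2508.14234, 2025.
- M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015.
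- M. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX*, 2016.
- M. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
- M. Dereziński, F. Liang, Z. Liao and M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.
- M. Ghashami, E. Liberty, J. Phillips and D. Woodruff. Frequent directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.
- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.
- P. Indyk, A. Vakilian and Y. Yuan. Learning-based low-rank approximations. *NeurIPS*, 2019.
- Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.
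- Y. Li, H. Lin, S. Liu, A. Vakilian and D. Woodruff. Learning the positions in CountSketch. *ICLR*, 2023. arXiv:2306.06611.
- S. Liu, T. Liu, A. Vakilian, Y. Wan and D. Woodruff. Learning the positions in CountSketch. arXiv:2007.09890, 2020.
- J. Nelson and H. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. *FOCS*, 2013.
- J. Nelson and H. Nguyen. Lower bounds for oblivious subspace embeddings. *ICALP*, 2014.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 2000.

## A. Preliminaries: Standard Facts

**Fact A.1.** If $N\succeq0$ and $x$ lies in its range, then $x^\top N^\dagger x$ is the least $c\ge0$ with $xx^\top\preceq cN$. Hence it can only decrease when $N$ increases.

**Fact A.2** (Pinelis, 1994). Let $f_t$ be a martingale in a Hilbert space with $f_0=0$ and $\|f_t-f_{t-1}\|\le c_t$ for constants $c_t$. Then $\Pr[\max_t\|f_t\|^2>s\sum_tc_t^2]\le2e^{-s/2}$.

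**Fact A.3** (Ville's inequality). A nonnegative supermartingale started at $f_0$ ever reaches $s$ with probability at most $f_0/s$.

**Fact A.4** (Golden–Thompson and Lieb–Thirring; Bhatia, 1997, Chapter IX). For symmetric $B,C$ we have $\mathrm{tr}\,e^{B+C}\le\mathrm{tr}(e^Be^C)$. For $B,C\succeq0$ and integers $j\ge1$ we have $\mathrm{tr}(B^{1/2}CB^{1/2})^j\le\mathrm{tr}(B^jC^j)$.

**Fact A.5** (see Nelson and Nguyen, 2013). If $T^\top$ is a classical CountSketch with $d'$ rows, then for fixed $B,C$,

$$\mathbb E\|B(TT^\top-I)C^\top\|_F^2\le\frac2{d'}\|B\|_F^2\|C\|_F^2.$$

## B. Proof of Theorem 3.1

We first analyze a single step.

**Lemma B.1.** *Let $Z\succ0$ and $q=a^\top Z^{-1}a\le2$. Let $x$ be a random vector with $x^\top Z^{-1}x\le1/8$ and $\mathbb E\,xx^\top\preceq\frac2mZ$. Let $\sigma$ be an independent uniform sign, and set*

$$Z'=Z+\tfrac12aa^\top+\sigma(xa^\top+ax^\top).$$

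*Then $Z'\succ0$, and for every $v$,*

$$\mathbb E\,v^\top Z'^{-1}v\le\Big(1+\frac{14q}m\Big)v^\top Z^{-1}v,\qquad \mathbb E(v^\top Z'^{-1}v)^2\le\Big(1+\frac{100q}m\Big)(v^\top Z^{-1}v)^2.$$

*Proof.* After a change of coordinates, assume $Z=I$ and $\|v\|=1$. Put $\beta=\langle x,a\rangle$ and $\xi=\langle x,v\rangle$. Then $|\beta|\le1/2$, $\mathbb E\beta^2\le2q/m$ and $\mathbb E\xi^2\le2/m$.

The matrix $Y=I+\sigma ax^\top$ is invertible, and $Z'=YY^\top+(\frac12-\|x\|^2)aa^\top\succeq YY^\top$. Moreover $Y^{-1}v=v-sa$, where $s=\sigma\xi/(1+\sigma\beta)$. Therefore

$$0\le v^\top Z'^{-1}v\le1+D,\qquad D=-2s\langle a,v\rangle+qs^2.$$

Since $|s|\le2|\xi|$, we have $\mathbb Es^2\le8/m$ and $\sqrt q\,|s|\le1$. Averaging $s$ over the sign gives $-\xi\beta/(1-\beta^2)$, so $|\mathbb Es|\le\frac{8\sqrt q}{3m}$ by Cauchy–Schwarz. Thus $\mathbb ED\le(\frac{16}3+8)q/m\le14q/m$.

Also $|D|\le3\sqrt q\,|s|$, so $\mathbb ED^2\le72q/m$. Expanding $(1+D)^2$ gives the second bound. $\square$

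**The hybrid matrix.** Let $\mu_t=\|X_t-[X_t]_r\|_F^2/r$, and define

$$\Lambda_t=\max\{\lambda,\mu_0,\dots,\mu_t\},\qquad F_t=\sum_{i>t}a_ia_i^\top,\qquad Z_t=X_t^\top X_t+\tfrac12F_t+\Lambda_tI.$$

Set $q_t=a_t^\top Z_{t-1}^{-1}a_t$, which is determined by the first $t-1$ steps. By (2.1),

$$Z_t\succeq Z_{t-1}+\tfrac12a_ta_t^\top+\sigma_t(x_ta_t^\top+a_tx_t^\top).$$

Lemma B.1 applies conditionally at every step, for the following reasons.

- Since $Z_{t-1}\succeq\frac12a_ta_t^\top$, we have $q_t\le2$.
- Since $p_t$ is uniform on $m/2$ buckets, $\mathbb E_{t-1}x_tx_t^\top\preceq\frac2mX_{t-1}^\top X_{t-1}\preceq\frac2mZ_{t-1}$.
- The scores sum to $\sum_is_i^2/(s_i^2+\mu_{t-1})\le2r$, where the $s_i$ are the nonzero singular values of $X_{t-1}$. The chosen score is therefore at most $4r/m\le1/8$. By Fact A.1, $x_t^\top Z_{t-1}^{-1}x_t\le1/8$.

**Lemma B.2.** *The sum $Q=\sum_tq_t$ satisfies $\mathbb E\,e^{200Q/m}\le2$.*

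*Proof.* Let $\psi_t=\mathrm{tr}(F_tZ_t^{-1})$. Since $F_t\preceq A^\top A$,

$$0\le\psi_t\le\mathrm{tr}\big(F_t(\tfrac12F_t+\lambda I)^{-1}\big)\le2r+\|A-[A]_r\|_F^2/\lambda\le3r.$$

The matrix $F_t$ is deterministic, so the first bound of Lemma B.1 gives

$$\mathbb E_{t-1}\psi_t\le(1+14q_t/m)(\psi_{t-1}-q_t)\le\psi_{t-1}-\tfrac34q_t.$$

Summing yields $\mathbb E_{t-1}\sum_{i\ge t}q_i\le4r$ for every $t$.

We finish with Khasminskii's moment argument. We have $Q^j\le j!\sum_{t_1\le\dots\le t_j}q_{t_1}\cdots q_{t_j}$. Condition on the first $t_{j-1}-1$ steps, sum over $t_j$, and repeat. This gives $\mathbb EQ^j\le j!(4r)^j$. Hence $\mathbb Ee^{200Q/m}\le\sum_{j\ge0}(800r/m)^j\le2$. $\square$

**Lemma B.3.** $\mathbb E\Lambda_n^4\le769\lambda^4$.

*Proof.* Let $b_i$ be the rows of $A-[A]_r$, and let $f_t=\sum_{i\le t}\sigma_ie_{p_i}b_i^\top$. The matrix $X_t-f_t$ has rank at most $r$, so $\mu_t\le\|f_t\|_F^2/r$.

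The process $f_t$ is a martingale whose increments have Frobenius norm $\|b_t\|$. By Fact A.2, $\Pr[\max_t\mu_t>s\lambda]\le2e^{-s/2}$. Therefore

$$\mathbb E(\Lambda_n/\lambda)^4\le1+\int_0^\infty8s^3e^{-s/2}\,ds=769.\qquad\square$$

*Proof of Theorem 3.1.* Fix $v$ and let $\phi_t=v^\top Z_t^{-1}v$. By the second bound of Lemma B.1, $\phi_t^2\exp(-\frac{100}m\sum_{i\le t}q_i)$ is a supermartingale.

Since $F_n=0$ and $\Lambda_n\ge\lambda$, we have $\lambda(X_n^\top X_n+\lambda I)^{-1}\preceq\Lambda_nZ_n^{-1}$. Hölder's inequality with exponents $4,4,2$ gives

$$\lambda\,\mathbb E\,v^\top(X_n^\top X_n+\lambda I)^{-1}v\le\mathbb E\big[\Lambda_n\cdot e^{50Q/m}\cdot\phi_ne^{-50Q/m}\big]\le1538^{1/4}\lambda\,\phi_0.$$

Finally, $\phi_0\le2v^\top(A^\top A+\lambda I)^{-1}v$ and $2\cdot1538^{1/4}<13$. $\square$

## C. Proof of Theorem 3.3

Let $T^\top\in\mathbb R^{d'\times d}$ be a classical CountSketch with $d'=Cr^2$, where $C$ is a large constant. Four-wise independent hashing suffices for Fact A.5. Run Algorithm 1 on the rows of $AT$, and apply the same positions and signs to the rows of $A$.

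We store $SA$, $SAT$, and the $m\times m$ Gram matrix of the rows of $SAT$, which determines the scores. Step $t$ takes time $O(\mathrm{nnz}(a_t)+m^3)$.

For correctness, fix a projection $P$ of rank at most $k$ and a positive $\nu\ge\|A-[A]_k\|_F^2/r$. We show that $\|PA(I-\Pi)\|_F^2=O(k\nu)$ with probability at least $0.9$. This replaces (3.1) in the proof of Theorem 3.2, letting $\nu\downarrow0$ if $A=[A]_k$.

Let the columns of $V$ be an orthonormal basis of $\mathrm{row}([A]_k)+\mathrm{row}(PA)$. There are at most $2k$ of them. Put $B=A(I-VV^\top)$, so that $\|B\|_F^2\le r\nu$, and put $\Delta=TT^\top-I$.

**Claim C.1.** *For large $C$, each of the following holds with probability at least $0.99$:*

$$\|(A-[A]_k)T\|_F^2\le2r\nu,\qquad\|V^\top\Delta V\|\le\tfrac14,\qquad\|SB\Delta V\|^2\le\tfrac\nu4,\qquad\|SB\Delta B^\top S^\top\|\le\nu.$$

*Proof.* We bound expectations and apply Markov's inequality. The first two statements follow from Fact A.5, applied row by row in the first case.

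Given $T$, the columns $s_t$ of $S$ are martingale differences of unit norm. Hence

$$\mathbb E\|SB\Delta V\|_F^2=\mathbb E\|B\Delta V\|_F^2\le4kr\nu/d'\le4\nu/C.$$

For the last statement, put $N=B\Delta B^\top$ and write

$$SNS^\top=\sum_tN_{tt}s_ts_t^\top+Y+Y^\top,\qquad Y=\sum_ts_t\Big(\sum_{i<t}N_{it}s_i\Big)^\top.$$

Orthogonality of martingale differences, used twice, gives $\mathbb E[\|Y\|_F^2\mid T]=\sum_{i<t}N_{it}^2$. By Fact A.5,

$$\mathbb E\|SNS^\top\|\le\sum_t\mathbb E|N_{tt}|+2\,\mathbb E\|N\|_F\le3\sqrt{2/C}\,\nu.\qquad\square$$

Assume these four events, and set $\lambda=2\nu$. Let $y$ be a row of $PA$ and let $w\in\mathbb R^m$. The vector $z=y+A^\top S^\top w$ can be written as $Vg+B^\top S^\top w$ with $\|g\|\le\|z\|$. Hence

$$|z^\top\Delta z|\le\tfrac14\|g\|^2+\sqrt\nu\,\|g\|\|w\|+\nu\|w\|^2\le\tfrac12\|z\|^2+\lambda\|w\|^2.$$

It follows that $\|z\|^2\le2(\|T^\top z\|^2+\lambda\|w\|^2)$. Minimizing the right side over $w$ is a ridge regression problem. Summing its value over the rows $y$ gives

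$$\|PA(I-\Pi)\|_F^2\le2\lambda\,\mathrm{tr}\big(PAT\,((SAT)^\top SAT+\lambda I)^{-1}(AT)^\top\big).$$

For every $T$ satisfying the first event, Theorem 3.1 applies to $AT$ with this $\lambda$. The right side then has conditional expectation at most $26k\lambda$. Markov's inequality and a union bound finish the proof. $\square$

## D. Proof of Theorem 3.4

### D.1. A martingale bound without logarithmic loss

**Lemma D.1.** *For every $\gamma\ge1$ there are $K$ and $d_0$ such that the following holds. Let $d\ge d_0$, let $m,n\le d^\gamma$, and let $\epsilon>0$ satisfy $\rho:=8d/m\le\epsilon^2/K^2$. Fix rows $a_t\in\mathbb R^d$ with $M_n\preceq I$. Define the load of a bucket as the sum of $\|a_i\|^2$ over its rows.*

*Suppose a rule uses fresh signs and picks only buckets of load at most $\rho$, each with conditional probability at most $2/m$. Then with probability at least $1-d^{-\gamma-2}$, either $\|X_t\|^2>2$ for some $t<n$, or*

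$$\|X_n^\top X_n-M_n\|\le2\epsilon+\frac K\epsilon\Big\|\sum_{t\le n}\|a_t\|^2x_tx_t^\top\Big\|.$$

*Proof.* Let $j=\lceil2\gamma\rceil+8$ and $\eta=K^{-1/4}$. We take $K$ large in terms of $\gamma$, so that in particular $\eta\le1/(112j)$. We then take $d_0$ large.

Fix one choice of $\pm$. Set $Z_0=I$ and

$$Z_t=Z_{t-1}+a_ta_t^\top+\frac K{\epsilon^2}\|a_t\|^2x_tx_t^\top\pm\frac{\sigma_t}\epsilon(x_ta_t^\top+a_tx_t^\top),\qquad R_t=Z_t^{-1}.$$

By (2.1), the claimed inequality holds if $Z_n\succ0$ for both choices of $\pm$.

**Test vectors.** We follow at most $n+m$ processes of the form $v_t=v_{t-1}+c_t\sigma_ta_t$.

- For each nonzero row $a_i$, take $v_0=a_i/\|a_i\|$ and $c_t=0$.
- For each bucket $b$, take $v_0=0$. Let $c_t=\sqrt{2/(K\rho)}$ if $p_t=b$ and the load of $b$ after step $t$ is at most $\rho$. Otherwise let $c_t=0$.

In both cases,

$$\sum_tc_t^2\|a_t\|^2\le\frac2K,\qquad\mathbb E_{t-1}c_t^2\le\frac1{2Kd}.\tag{D.1}$$

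Call time $t$ *safe* if $Z_t\succ0$, $\|R_t\|\le\sqrt d$, $\|X_t\|^2\le2$, and $v_t^\top R_tv_t\le2$ for every test vector. Time $0$ is safe. We stop all processes at the first unsafe time.

**One step.** Suppose time $t-1$ is safe. Write $R=R_{t-1}$, $\alpha=R^{1/2}a_t$ and $\xi=R^{1/2}x_t/\epsilon$. The test vectors for row $t$ and bucket $p_t$ give

$$\|\alpha\|^2\le2\|a_t\|^2\le2,\qquad\|\xi\|^2\le K\rho/\epsilon^2\le1/K.$$

Define

$$G=\eta\big(\alpha\alpha^\top+K\|a_t\|^2\xi\xi^\top\big),\qquad J=\pm(\xi\alpha^\top+\alpha\xi^\top),\qquad Y=G+\sigma_tJ.$$

Then $\|G\|\le3\eta$ and $\|J\|\le3\eta$. Also

$$J^2\preceq2\|\xi\|^2\alpha\alpha^\top+2\|\alpha\|^2\xi\xi^\top\preceq4\eta^3G.$$

Hence $\|Y\|\le6\eta$ and $Y^2\preceq2G^2+2J^2\preceq14\eta G$.

We have $R^{1/2}Z_tR^{1/2}\succeq I+Y\succ0$. So $Z_t\succ0$ and $R_t\preceq R^{1/2}WR^{1/2}$, where $W=(I+Y)^{-1}$. The scalar inequality $(1+y)^{-i}\le1-iy+4i^2y^2$, valid for $|y|\le1/(4i)$, gives

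$$W^i\preceq I-i\sigma_tJ-\tfrac i2G\qquad(1\le i\le j).\tag{D.2}$$

**The norm of $R_t$.** By Fact A.4 and (D.2),

$$\mathbb E_{t-1}\mathrm{tr}R_t^j\le\mathrm{tr}(R^j\,\mathbb E_{t-1}W^j)\le\mathrm{tr}R^j.$$

By Fact A.3, the stopped process has $\|R_t\|>\sqrt d$ at some time with probability at most $d^{1-j/2}\le d^{-\gamma-3}$.

**The quadratic forms.** Fix a test vector. Let $\phi_t=v_t^\top R_tv_t$ and $w=R^{1/2}v_{t-1}$, so that $\|w\|^2\le2$. Then

$$\phi_t\le w^\top Ww+2c_t\sigma_t\langle w,\alpha\rangle+2c_t\sigma_t\,w^\top(W-I)\alpha+c_t^2\alpha^\top W\alpha.$$

Since $\|W\|\le2$ and $W-I=-WY$, the third term is at most

$$\|(W-I)w\|^2+c_t^2\|\alpha\|^2\le56\eta\,w^\top Gw+c_t^2\|\alpha\|^2.$$

Using $56\eta\le1/4$ and (D.2) with $i=1$, we obtain

$$\phi_t-\phi_{t-1}\le D_t-g_t+6c_t^2\|a_t\|^2,\tag{D.3}$$

where

$$D_t=2\sigma_t\langle w,\alpha\rangle\big(c_t\mp\langle w,\xi\rangle\big),\qquad g_t=\tfrac\eta4\langle w,\alpha\rangle^2.$$

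The quantity $\langle w,\alpha\rangle$ is determined before step $t$, and its absolute value is at most $2\|a_t\|$. We have $\mathbb E_{t-1}D_t=0$, and $|D_t|\le12/\sqrt K$ by (D.1). Since $\mathbb E_{t-1}x_tx_t^\top\preceq\frac4mI$,

$$\mathbb E_{t-1}\langle w,\xi\rangle^2\le\frac{4\,w^\top Rw}{m\epsilon^2}\le\frac{8\sqrt d}{m\epsilon^2}\le\frac1{K^2\sqrt d}.$$

Together with (D.1), this gives $\mathbb E_{t-1}D_t^2\le\langle w,\alpha\rangle^2/\sqrt d$.

Set $\theta=(4\gamma+8)\ln d$. For large $K$ we have $e^{\theta|D_t|}\le d^{1/4}$. Using $e^y\le1+y+y^2e^{|y|}$ and $d\ge d_0$,

$$\mathbb E_{t-1}e^{\theta D_t}\le\exp\big(\theta^2d^{-1/4}\langle w,\alpha\rangle^2\big)\le e^{\theta g_t}.$$

By Fact A.3, the stopped sums $\sum_{i\le t}(D_i-g_i)$ all stay below $1/2$, except with probability $e^{-\theta/2}=d^{-2\gamma-4}$. When they do, (D.1) and (D.3) give $\phi_t\le1+\frac12+\frac{12}K\le2$ up to and including the stopping time.

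**Union bound.** Over both choices of $\pm$ and all test vectors, the exceptional probability is at most $2(d^{-\gamma-3}+2d^{-\gamma-4})\le d^{-\gamma-2}$. Outside this event, the first unsafe time can only be caused by $\|X_t\|^2>2$. If that does not happen before time $n$, then time $n-1$ is safe and $Z_n\succ0$. $\square$

### D.2. Counting large eigenvalues

The next lemma applies the argument of Ahlswede and Winter (2002) on an exterior power.

**Lemma D.2.** *Let $y_i\in\mathbb R^d$ be adapted, with $\|y_i\|^2\le L$ and $\mathbb E_{i-1}y_iy_i^\top\preceq\mu_iI$ for constants satisfying $\sum_i\mu_i\le\mu$. For $1\le j\le d$, the probability that $\sum_iy_iy_i^\top$ has at least $j$ eigenvalues above $s$ is at most $\binom dje^{-j(s-2\mu)/L}$.*

*Proof.* For symmetric $Y$, let $Y^{[j]}$ be the operator on $\wedge^j\mathbb R^d$ obtained by applying $Y$ to each factor in turn and summing. Its eigenvalues are the sums of $j$ eigenvalues of $Y$ with distinct indices. The map $Y\mapsto Y^{[j]}$ is linear and preserves order.

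Because $y_iy_i^\top$ has rank at most one, $B_i=(y_iy_i^\top)^{[j]}/L$ satisfies $0\preceq B_i\preceq I$. Thus

$$\mathbb E_{i-1}e^{B_i}\preceq I+2\,\mathbb E_{i-1}B_i\preceq e^{2j\mu_i/L}I.$$

Repeated use of Golden–Thompson gives $\mathbb E\,\mathrm{tr}\exp(\sum_iB_i)\le\binom dje^{2j\mu/L}$. On the stated event this trace exceeds $e^{js/L}$, so Markov's inequality applies. $\square$

### D.3. Analysis of Algorithm 2

We prove the theorem with distortion $3\epsilon$ for $\epsilon\le1/3$, which suffices after rescaling. We may assume $m<d^\gamma$. For large $C_\gamma$, this implies $d\ge d_0$. For large $C_\gamma$ we also have

$$K^2\rho\le\epsilon^2,\qquad KH^2(u+2)\rho\le\epsilon^2.\tag{D.4}$$

Recall that $\ell_i(t)\le1$, that $\ell_i(t)$ is nonincreasing in $t$ by Fact A.1, and that $\sum_{i\le t}\ell_i(t)\le d$.

The load test rejects at most $m/8$ buckets. The other tests reject at most $\sum_h2^{-h-2}m\le m/4$. Hence each bucket is chosen with conditional probability at most $2/m$.

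Call step $t$ *good* if $X_{t-1}^\top X_{t-1}\preceq2M_t$ and $\dim V_t^h<de^{-2\tau_h}$ for all $h\le H$. This is determined by the first $t-1$ steps. At a good step $V_t^H=\{0\}$, and so $x_t=\sum_{h\le H}y_t^h$.

**Claim D.3.** *At a good step $t$, for all $h\le H$,*

$$(y_t^h)^\top M_t^\dagger y_t^h\le\frac{2\rho}{\tau_h},\qquad\mathbb E_{t-1}\,y_t^h(y_t^h)^\top\preceq\frac4mM_t.$$

*Proof.* Work in coordinates where $M_t=I$. The vector $y_t^h$ is the image of $x_t$ under a linear contraction fixed before the step. This proves the second bound.

For the first, note that $\|y_t^h\|\le\|z_{p_t}^h\|$. We have $\sum_b\|z_b^1\|^2\le2d$, so admissibility gives $\|z_{p_t}^1\|^2\le2\rho$.

The map $z_b^1\mapsto z_b^{h+1}$ is a contraction of rank at most $\dim V_t^h$. Thus $\sum_b\|z_b^{h+1}\|^2\le2de^{-2\tau_h}$. For $h<H$, admissibility and $\tau_h\ge h$ now give

$$\|z_{p_t}^{h+1}\|^2\le2^{h+1}\rho\,e^{-2\tau_h}\le2\rho/\tau_{h+1}.\qquad\square$$

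**Claim D.4.** *If steps $1,\dots,t$ are good, then $\sum_{i\le t}\ell_i(t)x_ix_i^\top\preceq H^2(u+2)\rho M_t$.*

*Proof.* We show by induction on $t$ that $\sum_{i\le t}\ell_i(t)y_i^h(y_i^h)^\top\preceq(u+2)\rho M_t$ for each $h$. The weights decrease and $M_t$ increases, so the induction hypothesis gives $P_t^h\preceq(u+2)\rho M_t$.

In coordinates where $M_t=I$, the new term has norm at most $2\rho$ and is supported on $(V_t^h)^\perp$. This is an invariant subspace of $P_t^h$, on which $P_t^h\preceq u\rho I$. This completes the induction. Finally, $x_ix_i^\top\preceq H\sum_hy_i^h(y_i^h)^\top$. $\square$

**Claim D.5.** *For each $t$ and $h$, the probability that steps $1,\dots,t-1$ are good and $\dim V_t^h\ge de^{-2\tau_h}$ is at most $d^{-\gamma-3}$.*

*Proof.* Work in coordinates where $M_t=I$. These coordinates and the weights $\ell_i(t)$ are deterministic. Apply Lemma D.2 to the vectors

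$$\sqrt{\ell_i(t)}\;y_i^h\,\mathbf 1\{\text{step }i\text{ is good}\},\qquad i<t.$$

By Claim D.3 and Fact A.1, we may take $L=2\rho/\tau_h$ and $\mu=4d/m=\rho/2$. Take $s=u\rho$ and $j=\lceil de^{-2\tau_h}\rceil$. Since $\binom dj\le(ed/j)^j\le e^{3j\tau_h}$, the probability is at most $\exp(-j\tau_h(u-7)/2)$.

As $u-7=4(\gamma+3)$, it remains to check that $j\tau_h\ge\frac12\ln d$. This is clear if $\tau_h\ge\frac12\ln d$. Otherwise

$$j\tau_h\ge\tau_h(1+\ln d-2\tau_h)\ge\ln d-\tau_h\ge\tfrac12\ln d.\qquad\square$$

*Proof of Theorem 3.4.* For each $t$, apply Lemma D.1 to the first $t$ rows, multiplied by $(M_t^\dagger)^{1/2}$. Their squared norms are $\ell_i(t)$. The load hypothesis holds because leverage scores only decrease with time.

Exclude the exceptional events of these applications and those of Claim D.5. Their total probability is at most $n(d^{-\gamma-2}+Hd^{-\gamma-3})\le1/d$.

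Suppose inductively that all steps before $t$ are good and that the sketch is a $(1\pm3\epsilon)$-embedding at all earlier times. Then $X_i^\top X_i\preceq2M_t$ for all $i<t$. Since the events of Claim D.5 are excluded, step $t$ is good.

By Lemma D.1, Claim D.4 and (D.4), the distortion at time $t$ is at most

$$2\epsilon+\frac K\epsilon H^2(u+2)\rho\le3\epsilon.\qquad\square$$

## E. Proof of Theorem 3.5

Let $\Xi$ be a matrix with rows $\xi_1,\dots,\xi_n$. For $L>1$, define $A^L$ to have rows

$$a_t=\Big(L^t,\ \sum_{i<t}L^{t-i}\xi_i\Big),\qquad t=1,\dots,n+1.$$

Row $a_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. An online rule run on $A^L$ therefore chooses $(p_t,\sigma_t)$ without seeing $\xi_t$.

**Lemma E.1.** *Fix $S\in\mathbb R^{m\times(n+1)}$, and let $S'$ consist of its first $n$ columns. If $\mathrm{rank}(S'\Xi)=\mathrm{rank}(S')$, then as $L\to\infty$,*

$$\|A^L-[A^L]_{j+1}\|_F^2\le\|\Xi-[\Xi]_j\|_F^2+o(1),\qquad\mathrm{err}_{j+1}(A^L,S)\ge\mathrm{err}_j(\Xi,S')-o(1).$$

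*Proof.* Let $\theta=\sum_{i\le n}L^{-i}\xi_i$ and $\tilde\xi_t=\sum_{i=t}^nL^{t-i}\xi_i$, with $\tilde\xi_{n+1}=0$. Then $\theta\to0$, the matrix $\tilde\Xi$ with rows $\tilde\xi_1,\dots,\tilde\xi_n$ tends to $\Xi$, and

$$a_t=L^t(1,\theta)-(0,\tilde\xi_t).$$

The first terms form a matrix of rank one, which proves the first inequality.

For the second, it suffices to consider sequences of $L$ along which the error is bounded. Write the rows of an optimal approximation as $z_t=a_t+\delta_t$, with $\delta_t$ bounded. For $t\le n$, let $c_t$ be the first coordinate of $z_t$ divided by that of $z_{n+1}$. Then $c_t\to0$. The vectors $z_t-c_tz_{n+1}$ have first coordinate zero while $z_{n+1}$ does not, so they span at most $j$ dimensions.

The linear map $\psi(x_0,x)=x_0\theta-x$ has norm $1+o(1)$ and sends $a_t$ to $\tilde\xi_t$. It therefore maps $\mathrm{row}(SA^L)$ into $\mathrm{row}(S'\tilde\Xi)$. Moreover,

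$$\psi(z_t-c_tz_{n+1})=\tilde\xi_t+\psi(\delta_t)-c_t\psi(\delta_{n+1}).$$

Hence $\mathrm{err}_j(\tilde\Xi,S')\le\mathrm{err}_{j+1}(A^L,S)+o(1)$.

By the rank assumption, $S'\tilde\Xi$ has the same rank as $S'\Xi$ for large $L$. Their row spaces therefore converge, and $\mathrm{err}_j(\tilde\Xi,S')\to\mathrm{err}_j(\Xi,S')$. $\square$

Each construction below involves finitely many pairs $(\Xi,S)$. One large $L$ can therefore be fixed before the rule is run.

*Proof of (a).* Let $j=k-1$, and let $n$ be a multiple of $j$ between $256m$ and $257m$. Let $U\in\mathbb R^{n\times j}$ have rows $u_t=\pm\sqrt{j/n}\,e_{1+(t\bmod j)}$, with independent uniform signs. Then $U^\top U=I$. The matrix $\Xi=[U\ \ I_n]$ has full row rank, and

$$\|\Xi\|_F^2=n+j,\qquad\|\Xi-[\Xi]_j\|_F^2=n-j.$$

Run the rule on $A^L$, and let $Q$ project onto $\mathrm{row}(S')$. Then $\|QU\|_F^2=\sum_b\|(S'U)_b\|^2/n_b$. The sum is over the nonempty buckets of $S'$, and $n_b$ is the number of rows in bucket $b$.

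The sign of $u_t$ is independent of the rule's choice at step $t$ and of the past. So when a bucket receives its $i$th row, the conditional expected increase of its term is at most $j/(ni)$. Using $\sum_{i\le s}1/i\le2\sqrt s$,

$$\mathbb E\|QU\|_F^2\le\frac jn\,\mathbb E\sum_b2\sqrt{n_b}\le2j\sqrt{m/n}\le j/8.$$

Hence for some fixed choice of the signs in $U$, we have $\|QU\|_F^2\le j/4$ with probability at least $1/2$.

Any subspace of $\mathrm{row}(S'\Xi)$ of dimension at most $j$ has an orthonormal basis $\Xi^\top W$, with the columns of $W$ in $\mathrm{row}(S')$. Since $W^\top(I+UU^\top)W=I$, we have $WW^\top\preceq Q$. Since $(\Xi\Xi^\top)^2=\Xi\Xi^\top+2UU^\top$, the squared norm captured by this subspace is

$$\|\Xi\Xi^\top W\|_F^2\le j+2\|QU\|_F^2.$$

Thus $\mathrm{err}_j(\Xi,S')\ge n-j/2$ with probability at least $1/2$. Finally,

$$\frac{n-j/2}{n-j}\ge1+\frac j{2n}\ge1+\frac k{1028m},$$

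and Lemma E.1 gives the claim. $\square$

*Proof of (b).* We choose $\xi_t\in\mathrm{span}(e_0,\dots,e_m)$ after simulating the rule's choice of $(p_t,\sigma_t)$.

- If row $t$ is the first one in bucket $b$, set $\xi_t=\sqrt m\,e_b$.
- Otherwise set $\xi_t=\pm e_0$, with a sign that keeps the $e_0$-coordinate of that bucket of $S'\Xi$ in $\{-1,0,1\}$.

The nonempty buckets of $S'\Xi$ have the form $\pm\sqrt m\,e_b+c_be_0$ with $|c_b|\le1$, so they are linearly independent. By Cauchy–Schwarz, every $y$ in their span satisfies $\langle y,e_0\rangle^2\le\|y\|^2/2$. Thus $e_0$ has squared distance at least $1/2$ from this span.

At least $n-m$ rows of $\Xi$ equal $\pm e_0$. Hence $\mathrm{err}_1(\Xi,S')\ge(n-m)/2$, while $\|\Xi-[\Xi]_1\|_F^2\le m^2$. Take $n=m+\lceil4\Gamma m^2\rceil$ and apply Lemma E.1 with $j=1$. $\square$
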